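# The Nonlinear Proximal Point Algorithm under Power Growth: Optimal Exponents, and the Exact Linear Rate for Affine Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear proximal point algorithm (NPA) seeks a root of a maximal monotone map $T$ on a real Hilbert space, using a direction-preserving monotone map $S$ in place of the identity. Suppose that a root exists, that the proximal parameters are bounded away from zero, and that near zero $S$ and $T^{-1}$ grow at most like powers with exponents $s$ and $t$. For $st=1$, Luque bounded the linear rate by $(1+h^2)^{-1/2}$, where $h$ is a normalized proximal parameter. Under the same hypotheses we improve this bound for every $t>1$, and show that it cannot be improved for any $t\le1$. For affine solution sets, in particular for unique solutions, we find the exact worst-case rate for all $t$ and $h$. If $t>1$ and $h\ge\frac{3-t}{t+1}$, it equals $(1+2\frac{t-1}{t+1}h+h^2)^{-1/2}$. For $st<1$ and arbitrary solution sets we find the optimal exponent of sublinear convergence, which has three regimes. The upper bounds cover both the exact and the approximate algorithm.

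**Key words.** monotone maps, proximal point algorithm, asymptotic convergence, growth conditions, saddle functions

**Classifications.** AMS 47H05, 47J25, 65K05, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and $T:H\to2^H$ is maximal monotone with $Z=T^{-1}(0)\ne\emptyset$. The projection of $z$ onto the closed convex set $Z$ is written $\bar z$, so that $d(z,Z)=|z-\bar z|$. We use the theorem of Minty (1962) that $I+\lambda T$ is surjective for all $\lambda>0$. We also use two standard facts (Brézis 1973): the graph of $T$ is sequentially closed in the weak × strong topology, and a continuous monotone map defined on all of $H$ is maximal.

The NPA of Luque (1986) employs a maximal monotone map $S$ such that $y\in Sx$ implies $y=\lambda x$ for some $\lambda>0$. His other requirements on $S$ ensure that the iterates exist, and play no part in our estimates. Given $z^k$ and $c_k>0$, one finds $x^{k+1}$ and $w^k$ with

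$$w^k\in Tx^{k+1},\qquad c_kw^k\in S(z^k-x^{k+1}),$$

and accepts any $z^{k+1}$ such that

$$|z^{k+1}-x^{k+1}|\le\varepsilon_k\min\{1,|z^{k+1}-z^k|\},\qquad \varepsilon_k\ge0,\quad\sum\varepsilon_k<\infty. \tag{A}$$

This is the weakest of Luque's criteria. The algorithm is *exact* if $\varepsilon_k\equiv0$, and it is the ordinary proximal point algorithm (PPA) if $S=I$.

Our **standing hypotheses** are that $c=\liminf c_k>0$ and that, for some positive $a,b,s,t,\delta$,

$$w\in Tz,\ |w|\le\delta\ \Longrightarrow\ d(z,Z)\le a|w|^t, \tag{1.1}$$

$$y\in Sx,\ |x|\le\delta\ \Longrightarrow\ |y|\le b|x|^s. \tag{1.2}$$

Put $d_k=d(z^k,Z)$. The *linear rate* is $\limsup d_{k+1}/d_k$, with $0/0=0$.

Luque (1986, th 3.1) showed that the exact algorithm has order at least $st$ when $st>1$. For $st=1$ he showed that the linear rate is at most

$$(1+h^2)^{-1/2},\qquad h=(c/b)^t/a. \tag{1.3}$$

For $s=t=1$ this bound goes back to Rockafellar (1976), and it is tight (Luque 1984). Optimal rates for the relaxed PPA with $t=1$ were obtained by Tao and Yuan (2016) and Gu and Yang (2019). For $t\ne1$, (1.3) is the best bound for monotone maps that we know of. It reappears, under a local form of (1.1), in Laude and Patrinos (2023, prop 4.5).

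When $st<1$, the argument behind (1.3) gives $d_k=O(k^{-st/(2-2st)})$. Estimates of this kind for the PPA are due to Li and Mordukhovich (2012). For minimization problems one can work with function values instead; see Oikonomidis et al. (2023), Ahookhosh et al. (2025), and Lee and Park (2026). No such values are available for a general monotone map.

The proof of (1.3) allows $w\in Tz$ to be orthogonal to $z-\bar z$. We show that for $t>1$ maximality excludes this, and for affine $Z$ we find the largest possible angle. This has the following consequences.

Let $st=1$ and $c<\infty$. Then (1.3) can be strictly improved for every $t>1$ and every $Z$, whereas for each $t\le1$ it is attained. For affine $Z$ we obtain the exact worst-case rate. For example, if $t=3$ and the solution is unique, this rate is $(1+h+h^2)^{-1/2}$. With $h=0.01$ it corresponds to about 460 iterations per decimal digit, against about 46,000 for (1.3). For $t>1$ and non-affine $Z$ we do not determine the exact worst-case rate, but only the order of its distance from 1 as $h\to0$.

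Let $st<1$, with $Z$ arbitrary. Then $d_k=O(k^{-\gamma})$, where

$$\gamma=\begin{cases}\dfrac{st}{2(1-st)}, & t\le1,\\[2mm] \dfrac{st+t-1}{2(1-st)}, & 1<t<1+st,\\[2mm] \dfrac{st}{1-st}, & t\ge1+st.\end{cases} \tag{1.4}$$

The first line is the known exponent, and the other two improve on it. In none of the three cases can $O$ be replaced by $o$.

Section 2 contains the estimates for one step, including the angle inequality (theorem 2.4). Section 3 derives the rates (theorems 3.1 and 3.3). Section 4 proves their tightness with examples in $\mathbb R^2$, and section 5 treats saddle values.

## 2. One step of the Nonlinear Proximal Point Algorithm

Write $u^k=z^k-x^{k+1}$ and $d_k'=d(x^{k+1},Z)$. The first proposition collects known facts (cf. Luque 1986, th 2.12, th 2.13, and the proof of th 3.1).

**Proposition 2.1.** Under the standing hypotheses:

(1) $d_k^2\ge d_k'^2+|u^k|^2$.

(2) $u^k\to0$, $w^k\to0$, $d_k\to0$, and $d_{k+1}\le d_k'+2\varepsilon_kd_k$ for large $k$.

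(3) $z^k$ converges strongly to some $z^\infty\in Z$, and $|z^k-z^\infty|=O(d_k)$.

*Proof.* Let $p\in Z$. Since $u^k$ is a positive multiple of $w^k$, monotonicity gives $(u^k,x^{k+1}-p)\ge0$. Hence

$$|z^k-p|^2\ge|x^{k+1}-p|^2+|u^k|^2,$$

which proves (1). Also $|z^{k+1}-p|\le|x^{k+1}-p|+\varepsilon_k\le|z^k-p|+\varepsilon_k$. Thus $|z^k-p|$ and $|x^{k+1}-p|$ converge to the same limit, and $u^k\to0$. Then $w^k\to0$ by (1.2), and $d_k\to0$ by (1.1) and (A).

When $\varepsilon_k\le\frac12$, (A) gives $|z^{k+1}-x^{k+1}|\le2\varepsilon_k|u^k|$. This completes (2) and shows that $|z^{k+1}-p|\le(1+2\varepsilon_k)|z^k-p|$. Consequently $|z^j-\overline{z^k}|\le d_k\prod_i(1+2\varepsilon_i)$ for large $k$ and all $j\ge k$, and (3) follows. QED

For the rest of this section let $t>1$, and fix $w\in Tz$ with $|w|\le\delta$ and $d=d(z,Z)>0$. The slack in (1.1) is measured by

$$\nu=\frac{d}{a|w|^t}\in(0,1].$$

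Our first improvement of proposition 2.1(1) holds for any solution set. Its use of Minty's theorem is the usual Hilbert space argument for the Brøndsted–Rockafellar property of maximal monotone maps (see Burachik and Svaiter 1999).

**Proposition 2.2.** Let $C_t=(t-1)^2t^{-2t/(t-1)}$. If $u$ is a positive multiple of $w$ and $\alpha=|u|/d$, then

$$\frac{d(z+u,Z)^2}{d^2}\ge1+\alpha^2+2C_t\,\nu^{1/(t-1)}\min\Big\{\alpha,\frac1{t-1}\Big\}.$$

*Proof.* Fix $p\in Z$ and set

$$n=\frac{z-\bar z}{d},\qquad \eta=(n,\bar z-p)\ge0,\qquad g=\frac{(w,z-p)}{|w|}\ge0.$$

Let $\theta=(\nu/t^{t+1})^{1/(t-1)}$, so that $t\theta<1$, and let $x=\theta z+(1-\theta)p$. Take any $g'>g$ and put $\lambda=g'/(\theta(t-1)^2|w|)$. By Minty's theorem there are $y$ and $v\in Ty$ with $y+\lambda v=x+\lambda\theta w$. Monotonicity gives

$$0\le\theta(w-v,z-y)+(1-\theta)(-v,p-y)=\theta(1-\theta)|w|g-\lambda|v-\theta w|^2.$$

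Therefore $|v-\theta w|\le\theta(t-1)|w|$. It follows that $|v|\le t\theta|w|\le\delta$ and $|x-y|\le g'/(t-1)$. By (1.1) and the choice of $\theta$,

$$d(y,Z)\le a(t\theta|w|)^t=\theta d/t.$$

On the other hand, $d(x,Z)\ge(n,x-\bar z)\ge\theta d-\eta$. Thus $\theta d-\eta\le g'/(t-1)+\theta d/t$. Letting $g'\downarrow g$ yields

$$g+(t-1)\eta\ge\frac{(t-1)^2}{t}\,\theta d=C_t\nu^{1/(t-1)}d.$$

Finally, $|z-p|\ge(n,z-p)=d+\eta$, so

$$|z+u-p|^2\ge d^2+|u|^2+2d\eta+2|u|g\ge d^2+|u|^2+2\min\Big\{|u|,\frac d{t-1}\Big\}\big(g+(t-1)\eta\big).$$

Combine the last two displays and minimize over $p$. QED

For affine $Z$ the best estimate can be found. We identify a Euclidean plane with $\mathbb C$, keeping the real inner product, and define

$$\kappa=\frac{t-1}{t+1},\qquad \varphi=\arctan\sqrt t .$$

For $r\ge1$ let $E_t(r)=P_t(r)+iQ_t(r)$, where

$$P_t(r)=\kappa\sqrt{t+1-t/r^2},\qquad Q_t(r)=\sqrt t\,(r-\kappa/r). \tag{2.1}$$

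Expanding the squares gives

$$|E_t(r)|^2=1+t(r^2-1). \tag{2.2}$$

The function $N(r)=|E_t(r)|^2/r^{2t}$ has derivative $-2t(t-1)(r^2-1)r^{-2t-1}$, so it decreases strictly from 1 to 0 on $[1,\infty)$.

The key step is to add up monotonicity inequalities along a logarithmic spiral.

**Lemma 2.3.** Let $y$ be a monotone map from the closed unit disc into $\mathbb C$, not necessarily continuous, with $|y(v)|\le|v|^t$. Then for every $v_0$ in the disc

$$(y(v_0),-e^{-i\varphi}v_0)\le|v_0|^{t+1}\cos\varphi .$$

*Proof.* For small $\epsilon>0$ put $\xi=1-\epsilon e^{-i\varphi}$, so that $|\xi|=1-\epsilon\cos\varphi+O(\epsilon^2)<1$. Let $v_j=\xi^jv_0$, $y_j=y(v_j)$, and $\Delta_j=v_{j+1}-v_j=-\epsilon e^{-i\varphi}v_j$. Then $|\Delta_j-\Delta_{j+1}|=\epsilon^2|v_j|$ and $|y_{j+1}|\le|v_j|^t$. By monotonicity,

$$(y_j,\Delta_j)\le(y_{j+1},\Delta_j)\le(y_{j+1},\Delta_{j+1})+\epsilon^2|v_j|^{t+1}.$$

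Since $(y_j,\Delta_j)\to0$, summation gives

$$(y_0,-e^{-i\varphi}v_0)\le\frac{\epsilon\,|v_0|^{t+1}}{1-|\xi|^{t+1}}.$$

As $\epsilon\to0$, the right side tends to $|v_0|^{t+1}/((t+1)\cos\varphi)$. This is the asserted bound, because $(t+1)\cos^2\varphi=1$. QED

**Theorem 2.4.** Let $t>1$, let $Z$ be affine, and let $z,w,\nu$ be as above. Define $r\ge1$ by $N(r)=\nu^2$. Then

$$\frac{(w,z-\bar z)}{|w|\,|z-\bar z|}\ge\frac{P_t(r)}{|E_t(r)|}.$$

In particular, if equality holds in (1.1) at $(z,w)$, this cosine is at least $(t-1)/(t+1)$.

*Proof.* After a translation, $Z$ is a closed subspace. If $v\in Ty$, then $(v,y-p)\ge0$ for all $p\in Z$, so $v\perp Z$.

We claim that every $v\perp Z$ with $|v|\le\delta$ lies in the range of $T$. Minty's theorem provides $y_n$ with $v_n=v-y_n/n\in Ty_n$. Then $y_n\perp Z$, and $(v_n,y_n)\ge0$ implies $|v_n|\le|v|$. Hence $|y_n|=d(y_n,Z)\le a\delta^t$. So $v_n\to v$, and $v\in Ty$ for any weak cluster point $y$ of $\{y_n\}$.

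If $w$ and $z-\bar z$ are parallel, the cosine is 1 and there is nothing to prove. Otherwise they span a plane $\Pi\perp Z$. Identify $\Pi$ with $\mathbb C$ so that $w/|w|=1$ and

$$\zeta=\frac{z-\bar z}{a|w|^t}$$

lies in the closed first quadrant. For $v$ in the unit disc choose a point of $T^{-1}(|w|v)$, taking $z$ when $v=1$. Let $y(v)$ be its projection onto $\Pi$, divided by $a|w|^t$. The map $y$ satisfies the hypotheses of lemma 2.3, and $y(1)=\zeta$.

Define $\psi\in(0,\varphi]$ by $\sin\psi=r^{-1}\sin\varphi$, and put $\tau=-e^{-i\psi}$ and $v_0=r^{-1}e^{i(\varphi-\psi)}$. Then

$$v_0-1=(\cos\psi-r^{-1}\cos\varphi)\,\tau,\qquad -e^{-i\varphi}v_0=\tau/r.$$

Thus either $v_0=1$, or $v_0-1$ is a positive multiple of $\tau$. By monotonicity and the lemma,

$$(\zeta,\tau)\le(y(v_0),\tau)\le r^{-t}\cos\varphi.$$

From (2.1),

$$P_t(r)=(t-1)\cos\varphi\cos\psi,\qquad Q_t(r)\sin\psi=\big(t-(t-1)\sin^2\psi\big)\cos\varphi.$$

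Hence $(E_t(r),\tau)=\cos\varphi$, and so $(r^t\zeta,\tau)\le(E_t(r),\tau)$.

The vectors $r^t\zeta$ and $E_t(r)$ have the same length, and both have arguments in $[0,\pi/2]$. The argument of $\tau$ is $\pi-\psi\in(\pi/2,\pi)$. The last inequality therefore forces $\arg\zeta\le\arg E_t(r)$. QED

*Remark.* When $T$ is the subdifferential of a convex function, a bound on the angle follows from the growth of that function (see Mordukhovich and Ouyang 2015, th 3.4). Theorem 2.4 needs no such function. Examples (a) and (b) in section 4 show that it is sharp for every $\nu$, and that a right angle is possible when $t\le1$.

## 3. Asymptotic convergence

For $h>0$ and $t\le1$ put $\Lambda(t,h)=\Lambda_0(t,h)=h^2$. For $t>1$ put

$$\Lambda(t,h)=\min_{r\ge1}\frac{2h\,r^tP_t(r)+h^2r^{2t}}{1+t(r^2-1)}, \tag{3.1}$$

$$\Lambda_0(t,h)=\min_{0<\nu\le1}\Big[\frac{h^2}{\nu^2}+2C_t\nu^{1/(t-1)}\min\Big\{\frac h\nu,\frac1{t-1}\Big\}\Big]. \tag{3.2}$$

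Both minima exist, since the functions are continuous and tend to infinity as $r\to\infty$ and $\nu\to0$, respectively.

**Theorem 3.1.** Under the standing hypotheses, let $st=1$, $c<\infty$, and $h=(c/b)^t/a$. The following hold for the exact and the approximate NPA.

(1) The linear rate is at most $(1+\Lambda_0(t,h))^{-1/2}$.

(2) If $Z$ is affine, the linear rate is at most $(1+\Lambda(t,h))^{-1/2}$.

(3) If $t>1$, both bounds are strictly smaller than (1.3). Moreover,

$$\Lambda(t,h)=2\,\frac{t-1}{t+1}\,h+h^2\quad\text{if and only if}\quad h\ge\frac{3-t}{t+1}.$$

*Proof.* Fix $\theta\in(0,1)$. For large $k$ we have $|w^k|\le\delta$ and, by (1.2),

$$|u^k|\ge(c_k|w^k|/b)^t\ge\theta h\,a|w^k|^t.$$

Suppose $d_k'>0$. Put $\nu=d_k'/(a|w^k|^t)\le1$ and $\alpha=|u^k|/d_k'$, so that $\alpha\ge\theta h/\nu$. Apply proposition 2.1(1) if $t\le1$, and proposition 2.2 with $z=x^{k+1}$, $u=u^k$ if $t>1$. In both cases

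$$d_k^2\ge(1+\theta^2\Lambda_0)\,d_k'^2.$$

If $Z$ is affine and $t>1$, then $u^k$ is orthogonal to $Z-Z$. So $d_k=|x^{k+1}-\overline{x^{k+1}}+u^k|$. With $\nu=|E_t(r)|/r^t$, theorem 2.4 gives

$$\frac{d_k^2}{d_k'^2}\ge1+2\alpha\frac{P_t(r)}{|E_t(r)|}+\alpha^2\ge1+\theta^2\Lambda.$$

The resulting upper bounds on $d_k'$ are trivially true when $d_k'=0$. Now use $d_{k+1}\le d_k'+2\varepsilon_kd_k$ and let $\theta\uparrow1$. This proves (1) and (2).

Every value of the functions minimized in (3.1) and (3.2) exceeds $h^2$, which gives the first assertion of (3). For the second, put

$$R=\sqrt{1+(t+1)(r^2-1)},\qquad X=P_t(r)/r^t=\kappa Rr^{-t-1},\qquad h_*=\frac{3-t}{t+1}.$$

The function in (3.1) is $f=(2hX+h^2)/N$, and $f(1)=2\kappa h+h^2$. Differentiation gives $X'=r^{t-1}N'/(2R)$, and then

$$f'=-\frac{hN'}{N^2}\left[h-\frac{h_*+(2-t)(r^2-1)}{r^{t+1}R}\right].$$

Recall that $N'<0$ for $r>1$. Since $2-t\le h_*$, the numerator inside the bracket is at most $h_*r^2$, while the denominator is at least $r^2$. The fraction is thus at most $\max\{h_*,0\}$, and $f$ is nondecreasing if $h\ge h_*$. If $h<h_*$, then $f'<0$ just to the right of 1, and $\Lambda<f(1)$. QED

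To treat small steps, define for $st\le1$

$$\omega=\frac{2st}{st+\min\{(t-1)_+,\,st\}}\in[1,2]. \tag{3.3}$$

**Lemma 3.2.** Let $t>1$ and $st\le1$. If $\beta,\nu\in(0,1]$ and $\alpha\ge\beta\nu^{-1/(st)}$, then

$$\alpha^2+2C_t\nu^{1/(t-1)}\min\Big\{\alpha,\frac1{t-1}\Big\}\ge K_t\beta^\omega,\qquad K_t=\min\{1,\,2C_t,\,(t-1)^{-2}\}.$$

*Proof.* If $\alpha\ge1/(t-1)$, the first term suffices. Otherwise let $\sigma=st/(t-1)$. Since $\nu\ge(\beta/\alpha)^{st}$, the left side is at least $\alpha^2+2C_t\beta^\sigma\alpha^{1-\sigma}$.

If $\sigma\le1$, then $\omega=1$, and $\alpha\ge\beta$ makes the second term at least $2C_t\beta$. If $\sigma>1$, then $\omega=2\sigma/(\sigma+1)$. In that case the first term is at least $\beta^\omega$ when $\alpha\ge\beta^{\omega/2}$, and the second is at least $2C_t\beta^\omega$ when $\alpha\le\beta^{\omega/2}$. QED

**Theorem 3.3.** Under the standing hypotheses, let $st<1$ and let $\gamma$ be given by (1.4). Then the exact and the approximate NPA satisfy $d_k=O(k^{-\gamma})$ and $|z^k-z^\infty|=O(k^{-\gamma})$.

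*Proof.* Let $q=1/(st)$, and note that $(q-1)\omega=1/\gamma$. Take $k$ large with $d_k'>0$, and define $\nu$ and $\alpha$ as in the proof of theorem 3.1. By (1.2) there is a constant $h_1>0$, independent of $k$, such that

$$\alpha\ge\frac{(c_k|w^k|/b)^{1/s}}{d_k'}\ge\beta\nu^{-q},\qquad \beta=h_1(d_k')^{q-1}.$$

For large $k$ we have $\beta\le1$. Use proposition 2.1(1) if $t\le1$, and proposition 2.2 with lemma 3.2 if $t>1$. We obtain a constant $K>0$ such that

$$d_k^2\ge d_k'^2\big(1+K(d_k')^{1/\gamma}\big)$$

for all large $k$. This is also true when $d_k'=0$.

The function $x\mapsto x^2(1+Kx^{1/\gamma})$ is increasing. For small $x>0$, its value at $x(1-Kx^{1/\gamma}/4)$ exceeds $x^2$. Hence $d_k'\le d_k(1-Kd_k^{1/\gamma}/4)$ for large $k$. Proposition 2.1(2) then gives, for large $k$,

$$d_{k+1}\le(1+2\varepsilon_k)\,d_k\big(1-Kd_k^{1/\gamma}/8\big).$$

The numbers $D_k=d_k/\prod_{j<k}(1+2\varepsilon_j)\le d_k$ therefore satisfy $D_{k+1}\le D_k(1-KD_k^{1/\gamma}/8)$. Unless they eventually vanish, the inequality $(1-x)^{-1/\gamma}\ge1+x/\gamma$ yields

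$$D_{k+1}^{-1/\gamma}\ge D_k^{-1/\gamma}+\frac K{8\gamma}.$$

So $D_k=O(k^{-\gamma})$. Since the product converges, $d_k=O(k^{-\gamma})$, and proposition 2.1(3) finishes the proof. QED

## 4. Tightness of the bounds

In this section $a,b,c,s,t$ are given positive numbers and $H=\mathbb C$. We take $Sx=b|x|^{s-1}x$ and $c_k\equiv c$, and run the algorithm exactly.

A *field* is a continuous monotone map $A:\mathbb C\to\mathbb C$ that commutes with rotations. It vanishes at 0, and is determined by its values $A(r)=P(r)+iQ(r)$ for $r\ge0$. Monotonicity makes $P$ nonnegative and nondecreasing.

If $|A(r)|\le r^t$, then $T=(aA)^{-1}$ is maximal monotone, has $Z=\{0\}$, and satisfies (1.1). After the iterates are divided by $a$, the NPA reads

$$z^k=A(w^k)+h|w^k|^{1/s-1}w^k,\qquad z^{k+1}=A(w^k). \tag{4.1}$$

Here $h=(c/b)^{1/s}/a$, in agreement with (1.3) when $st=1$. We start from $z^0=1$.

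The first equation has a unique solution $w^k$, because its right side is continuous, strictly monotone and coercive. This solution satisfies $h|w^k|^{1/s}\le|z^k|$. By this bound, uniqueness and induction, each $w^k$ and $z^k$ depends continuously on $A$ with respect to locally uniform convergence.

**Lemma 4.1.** Let $P,Q$ be continuous on $[0,\infty)$, zero at 0, and continuously differentiable outside a finite set. They define a field if, outside that set,

$$P\ge0,\qquad P'\ge0,\qquad 4PP'\ge r(Q'-Q/r)^2. \tag{4.2}$$

*Proof.* In the polar frame, the symmetric part of the Jacobian has diagonal entries $P'$ and $P/r$, and off-diagonal entries $(Q'-Q/r)/2$. By (4.2) it is positive semidefinite. A segment meets the origin and the exceptional circles in finitely many points, so $A$ is monotone along every segment. QED

*Examples.* (a) For $t>1$, extend $E_t$ to $[0,1]$ by $E_t(r)=r^tE_t(1)$, where $E_t(1)=\kappa+2i\sqrt t/(t+1)$. Both sides of the last inequality in (4.2) equal $4t\kappa^2r^{2t-1}$ for $r<1$, and $4t\kappa^2r^{-3}$ for $r>1$. So $E_t$ is a field, and $|E_t(r)|\le r^t$. The same computation shows that $v\mapsto E_t(1)|v|^{t-1}v$ is a field. This last fact is a form of a known scalar inequality from the theory of semigroups on $L^{t+1}$ (Liskevich and Perelmuter 1995).

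(b) Let $F(r)=ir$ for $r\le1$, and $F(r)=\sqrt{1-r^{-2}}+i/r$ for $r\ge1$. Both sides of that inequality equal 0 for $r<1$, and $4r^{-3}$ for $r>1$. So $F$ is a field, with $|F(r)|=\min\{r,1\}$.

(c) Let $\ell=\min\{(r-1)_+,1\}$ and $G(r)=3\ell+ir\ell^2$. On $(1,2)$ the inequality reads $36\ell\ge4r^3\ell^2$, which is true, and elsewhere both sides vanish. So $G$ is a field. It is zero on the unit disc, and $|G(r)|\le4r$.

**Theorem 4.2.** Let $st=1$. There is a maximal monotone $T$ on $\mathbb R^2$, with a unique root and satisfying (1.1), for which an exact NPA sequence with the above $S$ and $c_k$ has linear rate

$$\rho=(1+\Lambda(t,h))^{-1/2}.$$

If $t=1$, or if $t>1$ and $h\ge(3-t)/(t+1)$, one can have $d_{k+1}=\rho d_k>0$ for every $k$.

*Proof.* For the last assertion take $A(v)=iv$ or $A(v)=E_t(1)|v|^{t-1}v$, respectively, and use (4.1) and theorem 3.1(3).

Now let $t\ne1$. Let $\mathcal A$ be the set of fields with $Q>0$ on $(0,\infty)$ and

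$$\sup_{r>0}\frac{|A(r)|}{r^t}<1,\qquad \lim_{r\to0}\frac{|A(r)|}{r^t}=0.$$

Let $\mathcal B$ consist of the members of $\mathcal A$ for which this quotient also tends to 0 as $r\to\infty$. We first show that

$$\sup_{B\in\mathcal B}\frac{|B(1)|}{|B(1)+h|}\ge\rho. \tag{4.3}$$

If $t<1$, take $B=\theta F$ and let $\theta\uparrow1$. If $t>1$, let $r_0$ attain the minimum in (3.1), and for $t'>t$ put

$$B(v)=(t/t')\,r_0^{-t}E_{t'}(r_0v).$$

For $r\le1$ we have $|E_{t'}(r)|=r^{t'}$. For $r\ge1$, (2.2) shows that $E_{t'}$ has linear growth and that $|E_{t'}(r)|^2\le(t'/t)r^{2t}$. Thus $B\in\mathcal B$. As $t'\downarrow t$, $B(1)\to r_0^{-t}E_t(r_0)$, which gives (4.3).

Let $\mathcal X$ be the closure of $\mathcal A$ under locally uniform convergence. It is completely metrizable, and it consists of fields with $|A(r)|\le r^t$. The sets

$$U_n=\{A\in\mathcal X:\ |z^{k+1}|>(1-1/n)\rho\,|z^k|\ \text{ for some }k>n\}$$

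are open. We claim that they are dense.

Fix $A\in\mathcal A$. By (4.3) choose $B\in\mathcal B$ with $|B(1)|>(1-1/n)\rho|B(1)+h|$, and set

$$A_m(v)=A(v)+m^tB(v/m),\qquad m>0.$$

The added term is bounded by $|v|^t$. For each $r_1>0$, its quotient by $|v|^t$ tends to 0 uniformly on $|v|\ge r_1$ as $m\to0$. Hence $A_m\to A$ locally uniformly.

Let $\theta<1$ bound both $|A(r)|/r^t$ and $|B(r)|/r^t$, and choose $r_1$ so that $|A(r)|\le\frac12(1-\theta)r^t$ for $r\le r_1$. Treating $r\le r_1$ and $r\ge r_1$ separately, we get $|A_m(r)|\le\frac12(1+\theta)r^t$ for small $m$. So $A_m\in\mathcal A$ for small $m$. Also $m^{-t}A_m(m)\to B(1)$.

Given a neighborhood of $A$, there is therefore $m_0>0$ such that, for all $m\le m_0$, the field $A_m$ lies in that neighborhood and in $\mathcal A$, and

$$|A_m(m)|>(1-1/n)\rho\,|A_m(m)+hm^t|. \tag{4.4}$$

By proposition 2.1 there is $k>n$ with $|w^k(A_{m_0})|<m_0$. Since $A$ vanishes only at 0, induction in (4.1) shows that $w^k(A)\ne0$. The continuous function $m\mapsto|w^k(A_m)|-m$ is thus negative at $m_0$ and positive near 0, so it vanishes at some $m\in(0,m_0)$. For this $m$, (4.1) and (4.4) show that $A_m\in U_n$. This proves the claim.

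By Baire's theorem some field belongs to every $U_n$. Its iterates never reach 0, since they would then stay there, and their linear rate is at least $\rho$. Theorem 3.1(2) gives equality. QED

**Corollary 4.3.** Let $st=1$, and let $\rho^*(t,h)$ be the supremum of the linear rates under the hypotheses of theorem 3.1, with no restriction on $H$ or $Z$. If $t\le1$, then $\rho^*=(1+h^2)^{-1/2}$. If $t>1$ and $h\le1$, then $1-\rho^*$ lies between two positive multiples of $h^{\max\{1,2/t\}}$, with constants depending only on $t$.

*Proof.* Theorems 3.1 and 4.2 give $(1+\Lambda)^{-1/2}\le\rho^*\le(1+\Lambda_0)^{-1/2}$, which settles $t\le1$. For $t>1$, (3.3) gives $\omega=\max\{1,2/t\}$. Lemma 3.2 with $\beta=h$ and $\alpha=h/\nu$ shows that $\Lambda_0\ge K_th^\omega$. Taking $r=1$ and $r=h^{-1/t}$ in (3.1) gives $\Lambda\le3h$ and $\Lambda\le(1+2\sqrt{t+1})h^{2/t}$. QED

**Theorem 4.4.** Let $st<1$ and let $\gamma$ be given by (1.4). There is a maximal monotone $T$ on $\mathbb R^2$, with a unique root and satisfying (1.1), for which an exact NPA sequence with the above $S$ and $c_k$ has $\limsup k^\gamma d_k>0$.

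*Proof.* Let $A$ be a field with $|A(r)|\le r^t$. Suppose that $W>0$ and $D\in(0,1]$ satisfy $|A(r)|\ge D$ for all $r\ge W$. Put

$$\Delta=2hP(W)W^{1/s}+h^2W^{2/s}.$$

If $|z^{k+1}|<D$, then $|w^k|<W$, and (4.1) gives $|z^k|^2-|z^{k+1}|^2\le\Delta$. By induction, $|z^k|^2\ge D^2-k\Delta$ for all $k$.

It is enough to find one such field and a sequence of pairs $(W,D)$ with

$$D\to0,\qquad \Delta\le CD^{2+1/\gamma} \tag{4.5}$$

for a constant $C$. Indeed, the indices $k=\lfloor D^{-1/\gamma}/(2C)\rfloor$ then tend to infinity and satisfy $|z^k|\ge D/\sqrt2$.

If $t\ge1+st$, take $A(r)=r^t$ and $D=W^t$, with $W\to0$. Then $\Delta=O(W^{t+1/s})$, which is (4.5). If $t=1$, take $A(r)=ir$ and $D=W\to0$. Then $\Delta=h^2W^{2/s}$, which is again (4.5).

For the two remaining cases let $m_{j+1}=m_j^{1/(st)}$, with $m_0\in(0,1)$ so small that $m_{j+1}\le m_j/2$ for all $j$. Put

$$A(v)=\theta\sum_{j\ge0}m_j^tB(v/m_j),$$

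where $B=F$ if $t<1$, and $B=G$ if $1<t<1+st$. The series converges locally uniformly, so $A$ is a field. In the two cases $|A(r)|/\theta$ is at most

$$r\sum_{m_j\ge r}m_j^{t-1}+\sum_{m_j<r}m_j^t\qquad\text{and}\qquad4r\sum_{m_j<r}m_j^{t-1},$$

respectively. Comparison with geometric series bounds each by a constant times $r^t$. We fix $\theta\in(0,1)$ so small that $|A(r)|\le r^t$.

Take $W=m_n$. The real part of $B$ vanishes on $[0,1]$ and never exceeds 3. Hence

$$P(W)\le3\theta\sum_{j>n}m_j^t=O(m_n^{1/s}),\qquad \Delta=O(m_n^{2/s}).$$

For $r>0$ all terms of the series lie in the closed first quadrant, so $|A(r)|$ is at least the modulus of any one term.

If $t<1$, the term $j=n$ allows $D=\theta m_n^t$, and $2+1/\gamma=2/(st)$. If $1<t<1+st$, the imaginary part of the term $j=n+1$ allows

$$D=\theta m_{n+1}^{t-1}m_n=\theta m_n^{(st+t-1)/(st)},$$

and $2+1/\gamma=2t/(st+t-1)$. In both cases $D^{2+1/\gamma}$ is a constant multiple of $m_n^{2/s}$, so (4.5) holds. QED

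## 5. Application to saddle functions

Let $L$ be a closed proper convex-concave function on a product of two real Hilbert spaces. Let $T(x,y)$ consist of the pairs $(w_1,w_2)$ such that $w_1$ is a subgradient of $L(\cdot,y)$ at $x$ and $w_2$ is a subgradient of $-L(x,\cdot)$ at $y$. This map is maximal monotone (Rockafellar 1970), and its roots are the saddle points of $L$. Denote the saddle value by $L^*$. The argument of Luque (1986, th 5.1) carries our estimates over to the values of $L$.

**Theorem 5.1.** Let the exact NPA be applied to this $T$ under the standing hypotheses.

(1) If $st<1$, then $|L(z^k)-L^*|=O(k^{-(s+1)\gamma})$.

(2) If $st=1$ and $c<\infty$, then $\limsup|L(z^k)-L^*|^{1/k}\le(1+\Lambda_0(t,h))^{-(s+1)/2}$. If $Z$ is affine, $\Lambda_0$ can be replaced by $\Lambda$.

*Proof.* Write $z^{k+1}=(x,y)$ and $w^k=(w_1,w_2)$, and let $(\bar x,\bar y)$ be the saddle point nearest to $z^{k+1}$. Then

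$$L(x,y)+(w_1,\bar x-x)\le L(\bar x,y)\le L^*\le L(x,\bar y)\le L(x,y)-(w_2,\bar y-y).$$

Hence $|L(z^{k+1})-L^*|\le|w^k|\,d_{k+1}$. By (1.2) and proposition 2.1(1), this is at most $(b/c_k)\,d_k^{s+1}$ for large $k$. Apply theorems 3.3 and 3.1. QED

## References

[1] M. Ahookhosh, A. Iusem, A. Kabgani, and F. Lara (2025), Asymptotic convergence analysis of high-order proximal-point methods beyond sublinear rates. arXiv:2505.20484.

[2] H. Brézis (1973), Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam.

[3] R.S. Burachik and B.F. Svaiter (1999), ε-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. 7, 117–132.

[4] G. Gu and J. Yang (2019), On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems. arXiv:1905.04537.

[5] E. Laude and P. Patrinos (2023), Anisotropic proximal point algorithm. arXiv:2312.09834.

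[6] Y.-J. Lee and J. Park (2026), High-order augmented Lagrangian methods and robust multilevel inner solvers. arXiv:2601.11826.

[7] G. Li and B.S. Mordukhovich (2012), Hölder metric subregularity with applications to proximal point method. SIAM J. Optim. 22, 1655–1684.

[8] V.A. Liskevich and M.A. Perelmuter (1995), Analyticity of submarkovian semigroups. Proc. Amer. Math. Soc. 123, 1097–1104.

[9] J. Luque (1984), Asymptotic convergence analysis of the proximal point algorithm. SIAM J. Control Optim. 22, 277–293.

[10] J. Luque (1986), The nonlinear proximal point algorithm. Report LIDS-P-1598, Massachusetts Institute of Technology.

[11] G.J. Minty (1962), Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

[12] B.S. Mordukhovich and W. Ouyang (2015), Higher-order metric subregularity and its applications. arXiv:1507.04825.

[13] K.A. Oikonomidis, A. Bodard, E. Laude, and P. Patrinos (2023), Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205.

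[14] R.T. Rockafellar (1970), Monotone operators associated with saddle-functions and minimax problems. Proc. Sympos. Pure Math. 18, part 1, 241–250.

[15] R.T. Rockafellar (1976), Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898.

[16] M. Tao and X. Yuan (2016), On the optimal linear convergence rate of a generalized proximal point algorithm. arXiv:1605.05474.
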